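\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,boxed]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fs}{{f^\star}}
\newcommand{\xs}{{x^\star}}
\newcommand{\F}{\mathcal{F}}

\title{A Centered Conjugate Epi-Projection Algorithm of Convex Optimization:
Optimal Superlinear, Quadratic and Finite Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nurminski's conjugate epi-projection algorithm minimizes a convex function by projecting points of a fixed line onto the epigraph of the conjugate function. It converges superlinearly, but its error after $k$ projections can be as large as $k^{-(1+o(1))k}$, even in one variable. We show that moving some of the projected points off the line reduces the error to $\exp(-ck^2/n)$ for large $k$, for every closed proper convex function of $n$ variables which attains its minimum. The new algorithm needs no problem parameters. It converges quadratically under quadratic growth and finitely for weak sharp minima. We prove matching lower bounds in all three cases. In particular, on normalized problems the number of projections necessary and sufficient for accuracy $e^{-L}$ is of order $\min\{\sqrt{nL},\,L/\ln L\}$, uniformly in $n$, for deterministic and randomized methods alike.
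\end{abstract}

\section*{Introduction}

The subject of this paper is the convex optimization problem
\begin{equation}\label{cop}
f_\star=\min_{x\in E}f(x),
\end{equation}
where $E=\R^n$ and $f:E\to\R\cup\{\infty\}$ is proper, closed and convex. The solution set $X_\star$ is assumed to be nonempty. It may be unbounded, and infinite values of $f$ may represent constraints.

As $\fs(0)=-f_\star$ for the conjugate function $\fs$, solving (\ref{cop}) amounts to finding the lowest point of $\epi\fs$ on the axis $\R\times\{0\}$. This view underlies the separating plane algorithms \cite{nur97,nur16}. In \cite{nur18} Nurminski studied their conceptual version, which we call the \emph{basic algorithm}. It projects a point of the axis onto $\epi\fs$ and returns to the axis along the supporting hyperplane. For finite $f$ and bounded $X_\star$ he obtained superlinear convergence, without an explicit rate, together with quadratic convergence for sup-quadratic objectives and finite convergence for sharp minima. The subsequent paper \cite{nursh} deals with implementable versions.

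The basic algorithm is the Newton method for the distance from a point of the axis to $\epi\fs$ (Lemma~\ref{axis} below), so the strongest estimates available for it come from convex root finding. Superlinear convergence of the nonsmooth Newton method is shown in \cite{aravkin}, and an inequality of Radzik \cite{radzik}, see also \cite{dadush}, leads to the rate $(C/k)^k$. Recently Wang, Chen and Xia \cite{wang} proved that this rate is minimax optimal for scalar root finding with values and subgradients. For accuracy $e^{-L}$ it means about $L/\ln L$ steps.

We show that this rate is not the limit for epi-projection methods. The algorithm proposed here makes at most two projections per iteration, and its error $\Delta_k$ satisfies
\begin{equation}\label{main}
\Delta_k\le\Delta_0\exp\Big(-\frac{k^2}{800(n+1)}\Big)
\end{equation}
from an explicit iteration on, with no assumption on smoothness or growth of $f$ (Theorem~\ref{thm-super}). The basic algorithm cannot achieve this (Theorem~\ref{thm-slow}). Under growth of order $p>1$ the convergence has order $p/(p-1)$, eventually at one projection per iteration, and for $p=1$ it is finite (Theorems~\ref{thm-quad} and~\ref{thm-fin}). Lower bounds for methods which may project arbitrary points and also call a first-order oracle show that these rates are optimal (Theorem~\ref{thm-lower}). The resulting complexity on normalized problems is
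\[
\Theta\big(\min\{\sqrt{nL},\,L/\ln L\}\big)
\]
(Theorem~\ref{thm-compl}). In a fixed dimension the number of projections thus drops from the order $L/\ln L$ to the order $\sqrt L$. As in \cite{nur18}, the algorithm is conceptual: projections are exact, and only they are counted.

Several tools are borrowed. The volume argument is that of the center of gravity method \cite{levin,newman}. Enlarging the localization set by a small ball before cutting it is a device from contextual search \cite{liu,gollapudi}. The lower bounds use nested boxes in the manner of Nemirovski and Yudin \cite{ny}, and their dimension-free and H\"olderian parts have scalar analogues in \cite{wang}. The new ingredients are the choice of the projected point, with the alternative of Lemma~\ref{key}, and a construction which resists projections from arbitrary points (Lemma~\ref{hide}).

\section{Notations and Preliminaries}

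We write $xy$ for the inner product, $B$ for the unit ball of $E$, and $(Z)_g=\sup_{z\in Z}gz$ for the support function of a set $Z$. The space $\bar E=\R\times E$ has dimension $m=n+1$ and unit ball $\bar B$. For real $\xi$ we put $\bar\xi=(\xi,0)\in\bar E$. Further,
\[
\fs(g)=\sup_x\{gx-f(x)\},\qquad K=\epi\fs=\{(\pi,g):\pi\ge\fs(g)\},\qquad \xi_\star=\fs(0).
\]
The set $K$ is closed and convex, contains $\bar\xi_\star$, and satisfies $(K)_{(-1,x)}=f(x)$. The Euclidean projection onto $K$ is denoted by $\Pi$.

Let $\xs$ be the solution of (\ref{cop}) of least norm, and let
\[
R=\|\xs\|,\qquad \kappa=\sqrt{1+R^2},\qquad s_\star=(-1,\xs)/\kappa .
\]
Then $\|s_\star\|=1$, and the equality $(K)_{(-1,\xs)}=-\xi_\star$ gives
\begin{equation}\label{star}
s_\star(z-\bar\xi)\le-(\xi_\star-\xi)/\kappa\qquad\text{for all }z\in K,\ \xi\in\R .
\end{equation}

For $y\in\bar E$ write $y-\Pi(y)=(-\lambda,v)$. Here $\lambda\ge0$, since $K+(1,0)\subset K$.

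\begin{definition}
If $\lambda>0$, the primal point of $y$ is $x(y)=v/\lambda$ and the intercept of $y$ is $\eta(y)=-f(x(y))$. If $\lambda=0$, then $\eta(y)=-\infty$.
\end{definition}

In both cases $\eta(y)\le\xi_\star$. The first lemma shows, in particular, that the intercept can be read off the projection without evaluating $f$.

\begin{lemma}\label{proj}
Let $z=(\pi,g)=\Pi(y)$. If $\lambda>0$ and $x=x(y)$, then $f(x)=gx-\pi$, $g\in\partial f(x)$, and
\begin{equation}\label{inter}
(y-z)(z-\bar\xi)=\lambda(\xi-\eta(y))\qquad\text{for all }\xi\in\R .
\end{equation}
In every case $(y-z)(z-\bar\xi)\ge0$ for all real $\xi\ge\eta(y)$.
\end{lemma}

\begin{proof}
The point $z$ maximizes the inner product with $y-z$ over $K$. If $\lambda>0$, then $y-z=\lambda(-1,x)$, so $gx-\pi=(K)_{(-1,x)}=f(x)$. This gives (\ref{inter}). It also gives $f(x)+\fs(g)\le gx$, that is, $g\in\partial f(x)$. If $\lambda=0$, then $(y-z)(z-\bar\xi)$ does not depend on $\xi$, and it is nonnegative for $\xi=\xi_\star$ because $\bar\xi_\star\in K$.
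\end{proof}

More can be said when the projected point lies on the axis.

\begin{lemma}\label{axis}
Let $\Delta=\xi_\star-\xi>0$, $y=\bar\xi$, $d=\dist(\bar\xi,K)$ and $a=\lambda/d$. Then
\[
\Delta/\kappa\le d\le\Delta,\qquad 1/\kappa\le a\le1,\qquad \|x(\bar\xi)\|\le R,\qquad \eta(\bar\xi)=\xi+d/a,
\]
and for all real $\zeta$
\begin{equation}\label{tangent}
\dist(\bar\zeta,K)\ge d-a(\zeta-\xi).
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $d$ follow from (\ref{star}) and $\bar\xi_\star\in K$. Let $z=\Pi(\bar\xi)$. The unit vector $u=(\bar\xi-z)/d$ has first coordinate $-a$, so $a\le1$. For $z'\in K$,
\[
\|\bar\zeta-z'\|\ge u(\bar\zeta-z')\ge u(\bar\zeta-z)=d-a(\zeta-\xi),
\]
which is (\ref{tangent}). Taking $\zeta=\xi_\star$ we get $a\ge d/\Delta\ge1/\kappa$. Hence $\lambda>0$, and $a=(1+\|x(\bar\xi)\|^2)^{-1/2}$ implies $\|x(\bar\xi)\|\le R$. Finally, (\ref{inter}) reads $-d^2=\lambda(\xi-\eta(\bar\xi))$.
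\end{proof}

The points off the axis will be chosen with the help of the following notion.

\begin{definition}
Let $Q\subset\bar E$ be a compact convex set with nonempty interior. A point $c$ is a center of $Q$ if every closed half-space containing $c$ contains at least one third of the volume of $Q$.
\end{definition}

A center belongs to $Q$, by separation. Gr\"unbaum's theorem \cite{grunbaum} states that every closed half-space containing the center of gravity of $Q$ contains at least the fraction $1/e>1/3$ of its volume. So the center of gravity is always a center. We need a standard estimate for cuts which pass near a center.

\begin{lemma}\label{cut}
Let $c$ be a center of $Q$, $\|u\|=1$, $W=(Q)_u+(Q)_{-u}$ and $t\ge0$. Then
\[
\vol\{s\in Q:u(s-c)\le t\}\le\Big(\frac23+\frac{mt}{W}\Big)\vol Q .
\]
\end{lemma}

\begin{proof}
The part of $Q$ where $u(s-c)\le0$ has volume at most $\frac23\vol Q$. Consider a section of $Q$ orthogonal to $u$, of $(m-1)$-dimensional volume $\sigma$. It is the common base of two cones in $Q$ of total height $W$, so $\sigma W/m\le\vol Q$. Integrate this bound over the layer $0\le u(s-c)\le t$.
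\end{proof}

Quadratic and finite convergence will be derived from a single condition.

\begin{definition}
The function $f$ has growth of order $p\ge1$ with characteristic $\tau>0$ if
\begin{equation}\label{growth}
f(x)-f_\star\ge\tau\dist(x,X_\star)^p\qquad\text{whenever }\|x\|\le R .
\end{equation}
\end{definition}

Up to a change of $\tau$ it is enough to have this inequality near $\xs$, since $f$ is lower semicontinuous and $\xs$ is the only solution in the compact ball $RB$. The sup-quadratic objectives of \cite{nur18} satisfy (\ref{growth}) with $p=2$. Sharp minima, and more generally weak sharp minima \cite{burke}, satisfy it with $p=1$.

\section{Centered Conjugate Epi-Projection Algorithm}

In our notation the basic algorithm is $\xi_{k+1}=\eta(\bar\xi_k)$. Algorithm~\ref{algo} maintains in addition a set $S_k$ which localizes the normal $s_\star$ to $K$ at $\bar\xi_\star$. All points of the ray from $\bar\xi_\star$ in the direction $s_\star$ are projected exactly to $\bar\xi_\star$. The algorithm imitates this ray: it leaves the axis in a direction guessed from $S_k$ and projects from there. We shall see that either the error decreases sharply or a substantial part of the possible directions is excluded.

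The algorithm starts from any $\xi_0\le\xi_\star$, for instance $\xi_0=-f(x)$ with $f(x)$ finite. It uses
\[
S_0=\bar B,\qquad d_{-1}=0,\qquad w_k=\exp\Big(-\frac{k}{8m}\Big),\qquad Q_k=S_k+w_k\bar B .
\]

\begin{algorithm}[ht]
\KwData{The approximation $\xi_k\le\xi_\star$, the set $S_k$, the previous distance $d_{k-1}$.}
\KwResult{The approximation $\xi_{k+1}$, the set $S_{k+1}$, the distance $d_k$.}
\medskip
\textbf{Project.} Compute $\Pi(\bar\xi_k)$ and $d_k=\|\bar\xi_k-\Pi(\bar\xi_k)\|$. If $d_k=0$, stop. If $d_k\le w_kd_{k-1}$, put $\xi_{k+1}=\eta(\bar\xi_k)$, $S_{k+1}=S_k$ and skip the remaining operations.

\medskip
\textbf{Center-Project.} Take a center $c_k$ of $Q_k$ and compute
\[
y_k=\bar\xi_k+\frac{d_k}{w_k}\,c_k,\qquad z_k=\Pi(y_k).
\]

\textbf{Update-Cut.} Put
\[
\xi_{k+1}=\max\{\eta(\bar\xi_k),\eta(y_k)\},\qquad h_k=z_k-\bar\xi_{k+1},
\]
\[
S_{k+1}=\{s\in S_k:sh_k\le0\}.
\]
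\caption{One iteration of the centered epi-projection algorithm}
\label{algo}
\end{algorithm}

An iteration is called \emph{short} if the last two operations are skipped, and \emph{full} otherwise. We put $\Delta_k=\xi_\star-\xi_k$, and $\Delta_k=0$ after a stop. The errors $\Delta_k$ are nonnegative and nonincreasing. Each $\xi_{k+1}$ equals $-f(x)$ at a computed primal point $x$, so $\Delta_{k+1}=f(x)-f_\star$ is also a primal error. By (\ref{star}) we have $s_\star h_k\le0$, and therefore
\begin{equation}\label{nested}
0\in S_k,\qquad s_\star\in S_k,\qquad Q_{k+1}\subset Q_k .
\end{equation}

We begin with convergence, which depends only on the first operation. The proof is Radzik's argument for the Newton method \cite{radzik}, adapted to allow longer steps.

\begin{theorem}\label{thm-conv}
For Algorithm~\ref{algo}, and also for the basic algorithm,
\[
\sum_{k:\,\Delta_k>0}\frac{\Delta_{k+1}}{\Delta_k}\le\kappa\ln\kappa,\qquad
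\Delta_k\le\kappa\Delta_0\Big(\frac{\ln\kappa}{k}\Big)^k,\quad k\ge1 .
\]
In particular, either the algorithm terminates at $\xi_\star$ or $\Delta_{k+1}/\Delta_k\to0$.
\end{theorem}

\begin{proof}
Let $d_k,a_k$ be the quantities of Lemma~\ref{axis} at $\xi_k$. Both algorithms satisfy $\xi_{k+1}-\xi_k\ge d_k/a_k$. If $\Delta_{k+1}>0$, then (\ref{tangent}) with $\xi=\xi_{k+1}$ and $\zeta=\xi_k$ gives $d_k\ge d_{k+1}+a_{k+1}d_k/a_k$. Hence
\[
\frac{d_{k+1}}{d_k}\le1-\frac{a_{k+1}}{a_k}\le\ln\frac{a_k}{a_{k+1}} .
\]
As $1/\kappa\le a_k\le1$, the sum of the ratios $d_{k+1}/d_k$ is at most $\ln\kappa$. The inequality between the arithmetic and geometric means yields $d_k\le d_0(k^{-1}\ln\kappa)^k$. Both claims now follow from $\Delta_k/\kappa\le d_k\le\Delta_k$.
\end{proof}

The gain from the second projection is described by the following alternative. Put
\[
A=50\,m\kappa^2 .
\]

\begin{lemma}\label{key}
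At every full iteration at least one of the inequalities
\[
\vol Q_{k+1}\le\tfrac34\vol Q_k,\qquad \Delta_{k+1}\le Aw_k\Delta_k
\]
holds.
\end{lemma}

\begin{proof}
We may assume that $\Delta_{k+1}>0$ and $\vol Q_{k+1}>\frac34\vol Q_k$. By (\ref{star}),
\begin{equation}\label{gap}
\Delta_{k+1}\le-\kappa\,s_\star h_k .
\end{equation}
So $h_k\ne0$, and we put $u=h_k/\|h_k\|$. From the definition of $S_{k+1}$,
\begin{equation}\label{half}
Q_{k+1}\subset\{s\in Q_k:us\le w_k\}.
\end{equation}
To locate $c_k$ with respect to this cut, multiply the identity
\[
\frac{d_k}{w_k}\,c_k=(y_k-z_k)+h_k+(\bar\xi_{k+1}-\bar\xi_k)
\]
by $u$. The first term contributes a nonnegative number by Lemma~\ref{proj}, since $\xi_{k+1}\ge\eta(y_k)$. The last term has norm at most $\Delta_k$. Hence
\begin{equation}\label{depth}
uc_k\ge w_k\,\frac{\|h_k\|-\Delta_k}{d_k}.
\end{equation}

If $\|h_k\|\ge2\Delta_k$, then (\ref{depth}) and $d_k\le\Delta_k$ give $uc_k\ge w_k$. By (\ref{half}) and Lemma~\ref{cut} with $t=0$ we would have $\vol Q_{k+1}\le\frac23\vol Q_k$, contrary to the assumption. Thus
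\begin{equation}\label{small}
\|h_k\|<2\Delta_k .
\end{equation}

Next, (\ref{depth}) and $\Delta_k\le\kappa d_k$ give $uc_k\ge-\kappa w_k$. So $u(s-c_k)\le2\kappa w_k$ on $Q_{k+1}$. Let $W$ be the width of $Q_k$ in the direction $u$. Lemma~\ref{cut} yields $\frac34<\frac23+2m\kappa w_k/W$, that is, $W<24m\kappa w_k$. Both $c_k$ and $s_\star$ lie in $Q_k$, so
\[
-us_\star=u(c_k-s_\star)-uc_k\le W+\kappa w_k\le25m\kappa w_k .
\]
Together with (\ref{gap}) and (\ref{small}) this gives $\Delta_{k+1}\le\kappa\cdot2\Delta_k\cdot25m\kappa w_k$.
\end{proof}

The volume cannot decrease too often, because $Q_k$ contains a ball of radius $w_k$. This leads to the main estimate.

\begin{theorem}\label{thm-super}
Let $f$ be a proper closed convex function which attains its minimum. Then Algorithm~\ref{algo} satisfies
\[
\Delta_k\le\Delta_0\exp\Big(-\frac{k^2}{800\,m}\Big)\qquad\text{for all }k\ge160\,m\ln(50\,m\kappa^2).
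\]
\end{theorem}

\begin{proof}
Assume $\Delta_k>0$ and consider the iterations $j=0,\dots,k-1$. Let $V$ be the number of those with $\vol Q_{j+1}\le\frac34\vol Q_j$. We have $Q_0=2\bar B$, and by (\ref{nested}) the sets $Q_j$ decrease and $Q_k\supset w_k\bar B$. Therefore $e^{-k/8}=w_k^m\le(3/4)^V2^m$. Since $\ln(4/3)>1/4$,
\[
V\le3m+k/2 .
\]

Call $j$ \emph{fast} if $\Delta_{j+1}\le Aw_j\Delta_j$, and let $J$ be the number of fast indices below $k$. Take one of the $k-V$ iterations not counted in $V$, with index $j$. If it is full, then $j$ is fast by Lemma~\ref{key}. If it is short, then $j\ge1$ and
\[
\Delta_j\le\kappa d_j\le\kappa w_jd_{j-1}\le Aw_{j-1}\Delta_{j-1},
\]
so $j-1$ is fast. Each fast index arises in this way at most twice. Hence
\[
J\ge(k-V)/2\ge k/4-3m/2 .
\]
As $m\ge2$ and $k\ge160m\ln A\ge640m$, we get $J-1\ge k/4-2m\ge k/5$.

The fast indices are distinct nonnegative integers, so their sum is at least $J(J-1)/2$. The error does not increase at the other iterations. Consequently
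\[
\ln\frac{\Delta_0}{\Delta_k}\ge\sum_{j\text{ fast}}\Big(\frac{j}{8m}-\ln A\Big)
\ge J\Big(\frac{J-1}{16m}-\ln A\Big)
\ge\frac k5\Big(\frac{k}{80m}-\frac{k}{160m}\Big)=\frac{k^2}{800m}.\qedhere
\]
\end{proof}

We turn to objectives with a growth condition. For them the second projection is eventually dropped, so the order per iteration is also the order per projection.

\begin{theorem}\label{thm-quad}
Let $f$ have growth of order $p>1$ with characteristic $\tau$, and let $q=p/(p-1)$. Then Algorithm~\ref{algo} satisfies
\[
\Delta_{k+1}\le\tau^{1-q}\Delta_k^q\qquad\text{for all }k\ge0,
\]
and only finitely many iterations are full. For $p=2$ the convergence is quadratic.
\end{theorem}

\begin{proof}
Let $\Delta_k>0$, $(\pi,g)=\Pi(\bar\xi_k)$, $x=x(\bar\xi_k)$ and $\delta=f(x)-f_\star$. By Lemmas~\ref{proj} and~\ref{axis} we have $g\in\partial f(x)$, $\|g\|\le d_k\le\Delta_k$ and $\|x\|\le R$. The subgradient inequality and (\ref{growth}) give
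\begin{equation}\label{order}
\Delta_{k+1}\le\delta\le\|g\|\dist(x,X_\star)\le\Delta_k(\delta/\tau)^{1/p}.
\end{equation}
Hence $\delta\le\tau^{1-q}\Delta_k^q$, which proves the estimate. If the algorithm does not stop, then
\[
d_k/d_{k-1}\le\kappa\Delta_k/\Delta_{k-1}\le\kappa(\Delta_{k-1}/\tau)^{q-1}.
\]
By Theorem~\ref{thm-conv} the right-hand side decreases faster than any geometric progression, so it is below $w_k$ for large $k$.
\end{proof}

The remaining case $p=1$ gives termination, with a bound on the number of iterations.

\begin{theorem}\label{thm-fin}
Let $f$ have growth of order $1$ with characteristic $\tau$, and let $\Delta_0>0$. Then in Algorithm~\ref{algo} the inequality $\Delta_k<\tau$ implies $\xi_{k+1}=\xi_\star$. In particular, $\xi_{k+1}=\xi_\star$ whenever
\[
k\ge160\,m\ln(50\,m\kappa^2)\qquad\text{and}\qquad k^2>800\,m\ln(\Delta_0/\tau).
\]
\end{theorem}

\begin{proof}
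Inequality (\ref{order}) holds also for $p=1$, and for $0<\Delta_k<\tau$ it forces $\delta=0$. The second claim follows from Theorem~\ref{thm-super}.
\end{proof}

\section{Lower Bounds}

Let $\F_n$ be the class of finite convex functions on $\R^n$ with $\emptyset\ne X_\star\subset B$ and $0\le\xi_\star\le1$. These functions satisfy the standing assumptions of \cite{nur18}. On this class we start from $\xi_0=0$, so that $\Delta_0\le1$ and $\kappa\le\sqrt2$.

First we check that (\ref{main}) requires a change of the algorithm.

\begin{theorem}\label{thm-slow}
There is $f\in\F_1$ on which the basic algorithm has $\Delta_k=k^{-(1+o(1))k}$.
\end{theorem}

\begin{proof}
Let $x_0=1/2$ and $x_{k+1}-x_k=c/((k+2)\ln^2(k+2))$, where $c>0$ is such that $x_k\to1$. Starting from $\delta_0=1/2$, define
\[
\lambda_k=\frac{\delta_k}{1+x_k^2},\qquad g_k=-\lambda_kx_k,\qquad \delta_{k+1}=|g_k|(x_{k+1}-x_k).
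\]
Then $\frac25\delta_k\le|g_k|\le\frac12\delta_k$ and $\delta_{k+1}\le\delta_k/4$, so $g_k$ increases to $0$. Let $f$ be the continuous function with $f(x_0)=-\delta_0$ and with slope $g_0$ on $(-\infty,x_0]$, slope $g_k$ on $[x_k,x_{k+1}]$ and slope $1$ on $[1,\infty)$. It is convex, $X_\star=\{1\}$, and $\xi_\star=\sum_k\delta_k\le2/3$.

Put $\xi_k=\delta_0+\dots+\delta_{k-1}$. Then $f(x_k)=-\xi_{k+1}$ and $g_k\in\partial f(x_k)$, so $\fs(g_k)=g_kx_k+\xi_{k+1}=\xi_k+\lambda_k$. Thus
\[
\bar\xi_k-(\fs(g_k),g_k)=\lambda_k(-1,x_k),
\]
and this vector is normal to $K$ at $(\fs(g_k),g_k)$. Hence $x(\bar\xi_k)=x_k$ and $\eta(\bar\xi_k)=\xi_{k+1}$, so the $\xi_k$ are the iterates of the basic algorithm. It remains to note that $\delta_k\le\Delta_k\le\frac43\delta_k$ and $\ln(\delta_k/\delta_{k+1})=(1+o(1))\ln k$.
\end{proof}

Now we consider arbitrary methods. A \emph{method with $N$ calls} makes at most $N$ adaptive queries and outputs an estimate of $\xi_\star$. A query is either a point $y\in\bar E$, answered by $\Pi(y)$, or a point $x\in E$, answered by $f(x)$ and the whole set $\partial f(x)$. Other computations are free. An approximate minimizer yields an estimate of $\xi_\star$ at the price of one more call, so the bounds below apply to finding such points as well.

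The hard functions are built through their conjugates. Fix a dimension $\nu$, an integer $T\ge2$, and numbers $\epsilon_1,\gamma_1,\dots,\gamma_T\in(0,1/3]$. Put $\alpha=1/(2\sqrt\nu)$, and let $i(j)\in\{1,\dots,\nu\}$ be congruent to $j$ modulo $\nu$. For a string $b\in\{1,2\}^T$ we define boxes with sides parallel to the axes,
\[
P_0=[\alpha,2\alpha]^\nu\supset P_1\supset\dots\supset P_T,
\]
as follows. Let $P_j$ have sides $l_1,\dots,l_\nu$.
\begin{itemize}
\item The margin $M_j$ is the box centered at the origin with side $l_i/2$ for $i=i(j)$ and sides $l_i/(2\nu)$ for $i\ne i(j)$. The box $P_j^-$ is defined by $P_j^-+M_j=P_j$.
\item The box $P_{j+1}$ is obtained from $P_j^-$ by keeping only the fraction $\gamma_{j+1}$ of its side in the coordinate $i(j+1)$. We keep the lowest part if $b_{j+1}=1$ and the highest part if $b_{j+1}=2$.
\end{itemize}
The side lengths do not depend on $b$. Let $\alpha r_j$ be the shortest side of $P_j$, so that $r_0=1$, and put
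\[
\epsilon_{j+1}=\frac{r_j\epsilon_j}{150\,\nu}\quad(1\le j<T),\qquad
\beta_0=0,\qquad \beta_j=\beta_{j-1}+b_j\epsilon_j .
\]
Then $\epsilon_{j+1}\le\beta_T-\beta_j\le3\epsilon_{j+1}$ for $0\le j<T$. Finally, we replace the last box $P_T$ by its midpoint $x_b$ and define
\[
\varphi_j(g)=\max_{0\le l\le j}\{\beta_l+(P_l)_g\}\quad\text{on }G=\{g:\alpha\|g\|_1\le1\},
\]
with $\varphi_j=\infty$ outside $G$. Note that $G\supset B$ and that $\varphi_j$ depends only on $b_1,\dots,b_j$.

The objective is $f_b=\varphi_T^\star$. It is finite, its conjugate is $\varphi_T$, and $\xi_\star=\beta_T\in[0,1]$. The box $P_0$ lies in $B$ and has diameter $1/2$. Hence $\varphi_T(g)=\beta_T+gx_b$ for $\|g\|\le\epsilon_T$. It follows that $x_b$ minimizes $f_b$ and
\begin{equation}\label{sharp}
f_b(x)\ge-\beta_T+\epsilon_T\|x-x_b\| .
\end{equation}
Thus $f_b\in\F_\nu$, and its minimum is sharp.

\begin{lemma}\label{hide}
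Let $1\le j<T$, and fix $b_1,\dots,b_{j-1}$ and a query. For at least one value of $b_j$ the answer for $f_b$ does not depend on $b_{j+1},\dots,b_T$.
\end{lemma}

\begin{proof}
Put $i=i(j)$, $\theta=\epsilon_j/150$, and consider the open set $U=\{g:(M_j)_g<3\epsilon_{j+1}\}$. For $l>j$ we have $P_l\subset P_j^-$, so
\[
\beta_l+(P_l)_g\le\beta_j+(P_j)_g+3\epsilon_{j+1}-(M_j)_g .
\]
As $\epsilon_{j+1}\le\theta$, for every continuation of the string we obtain
\begin{equation}\label{local}
\varphi_j\le\varphi_T\le\varphi_j+3\theta,\qquad \varphi_T=\varphi_j\ \text{ outside }U .
\end{equation}
By construction $(M_j)_g\ge\frac14\alpha r_j\max\{\|g\|_1/\nu,|g_i|\}$. Using $1/(\nu\alpha)=4\alpha$, we get for $g\in U$
\begin{equation}\label{inU}
\alpha\|g\|_1<12\theta,\qquad |g_i|<48\alpha\theta,\qquad |(P_l)_g|\le2\alpha\|g\|_1<24\theta\quad\text{for all }l .
\end{equation}
In particular $U\subset G$. Since $\beta_j-\beta_l\ge150\theta$ for $l<j$, it follows that
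\begin{equation}\label{cone}
\varphi_j(g)=\beta_j+(P_j)_g,\qquad \partial\varphi_j(g)\subset P_j\qquad\text{for }g\in U .
\end{equation}

Consider first a query $x$ to the first-order oracle. The two possible boxes $P_j$ are disjoint, so we can choose $b_j$ with $x\notin P_j$. The function $gx-\varphi_j(g)$ attains its maximum over the compact set $G$, and by (\ref{cone}) no maximizer lies in $U$. By (\ref{local}), the function $gx-\varphi_T(g)$ has the same maximum and the same maximizers. These are $f_b(x)$ and $\partial f_b(x)$, and so the answer depends only on $\varphi_j$.

Now consider a projection query $(\xi,v)$. Let $(\pi,g)$ be its projection onto $\epi\varphi_j\supset\epi\varphi_T$. If $g\notin U$ or $\pi\ge\varphi_j(g)+3\theta$, then by (\ref{local}) this point lies in $\epi\varphi_T$. It is then the answer for every continuation. Otherwise $g$ is an interior point of $G$, and (\ref{inU}), (\ref{cone}) and the optimality condition for the projection give
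\[
|\pi-\beta_j|<27\theta,\qquad (\xi,v)=(\pi,g)+\lambda(-1,x)\quad\text{for some }\lambda\ge0,\ x\in P_j .
\]
Suppose that this happens for both values of $b_j$. Mark the objects for $b_j=1$ with one prime and those for $b_j=2$ with two. Then
\[
\lambda''-\lambda'=\pi''-\pi'>150\theta-54\theta=96\theta .
\]
Moreover $x_i''>x_i'\ge\alpha$. Comparing the two expressions for $v_i$, we find
\[
g_i'-g_i''=\lambda''x_i''-\lambda'x_i'\ge(\lambda''-\lambda')x_i''>96\alpha\theta .
\]
This contradicts the second inequality in (\ref{inU}).
\end{proof}

\begin{theorem}\label{thm-lower}
Let $n,N\ge1$ and $\Lambda_n(N)=\frac16(1800N)^{-N}4^{-N^2/n}$.
\begin{enumerate}
\item[(a)] Every deterministic method with $N$ calls has error at least $\Lambda_n(N)$ on some $f\in\F_n$.
\item[(b)] Every randomized method with $N$ calls has, on some $f\in\F_n$, error at least $\Lambda_n(8N)$ with probability at least $3/8$.
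\item[(c)] For $p>1$ and $q=p/(p-1)$ there are $\tau,C>0$, depending only on $p$, such that every deterministic method with $N$ calls has error at least $\exp(-Cq^N)$ on some $f\in\F_1$ with growth of order $p$ and characteristic $\tau$.
\end{enumerate}
In (a) and (b) the function can be taken to have growth of order $1$, with characteristic equal to the stated bound on the error.
\end{theorem}

\begin{proof}
We first bound the error on the family $\{f_b\}$ in terms of $\epsilon_T$, and then choose the parameters.

For a deterministic method take $T=N+1$. For $j=1,\dots,N$ choose $b_j$ by applying Lemma~\ref{hide} to the $j$-th query. The two values of $b_T$ then produce the same answers, while the corresponding values of $\xi_\star$ differ by $\epsilon_T$. For one of them the error is at least $\epsilon_T/2$.

For a randomized method take $T=8N+1$, fix the random choices of the method, and draw $b$ uniformly. Before answering a query, disclose further symbols of $b$ in their order until the disclosed symbols determine the answer. Abandon the process if this would require $b_T$. By Lemma~\ref{hide}, each disclosed symbol settles the current query with conditional probability at least $1/2$. So the expected total number of disclosed symbols is at most $2N$. By Markov's inequality, with probability at least $3/4$ fewer than $8N$ symbols are disclosed, and then all queries are answered. This event, and the output on it, are determined by $b_1,\dots,b_{T-1}$. Hence the error is at least $\epsilon_T/2$ with probability at least $3/8$. Averaging over the random choices of the method, we find one string $b$ for which the same holds.

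For (a) and (b) let $t=T-1$, $\nu=\min\{n,t\}$ and $\epsilon_1=\gamma_1=\dots=\gamma_T=1/3$. In $\nu$ consecutive steps of the construction every side is multiplied by $\frac16(1-\frac1{2\nu})^{\nu-1}\ge\frac1{12}$. Thus $r_j\ge12^{-\lceil j/\nu\rceil}$. The sum $\sum_{j=1}^t\lceil j/\nu\rceil$ equals $t$ if $\nu=t$, and it is at most $t+t^2/(2n)$ if $\nu=n$. Therefore
\[
\frac{\epsilon_T}{2}=\frac16\prod_{j=1}^t\frac{r_j}{150\nu}\ge\frac16(150\,t)^{-t}\,12^{-t-t^2/(2n)}\ge\Lambda_n(t).
\]
If $\nu<n$, use the function $f_b(x)+\|x'\|$ with $x'\in\R^{n-\nu}$. The epigraph of its conjugate is the product of $\epi\varphi_T$ and a unit ball, so every query reduces to one query for $f_b$. This proves (a) and (b). The claim about growth follows from (\ref{sharp}).

For (c) let $\nu=1$. Then $r_j=\gamma_jr_{j-1}/2$, so every positive sequence with $r_j\le r_{j-1}/6$ can be realized. We choose $r_j=\epsilon_j^{q-1}$ for $j\ge1$. This is admissible if $\epsilon_1\le1/150$ is small enough in terms of $p$, because $r_{j+1}/r_j=(r_j/150)^{q-1}$ for $j\ge1$. Now
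\[
\epsilon_{j+1}=\epsilon_j^q/150=r_j^p/150\qquad(1\le j<T),
\]
and so $\epsilon_{N+1}/2\ge\exp(-Cq^N)$ with $C$ depending only on $p$.

It remains to verify the growth. Let $\tau=\min\{\epsilon_1,2^{1-p}/p\}$. Then $\beta_T-\beta_j\ge\epsilon_{j+1}\ge\tau r_j^p$ for $0\le j<T$. Also $(P_j)_g\le gx_b+r_j|g|$. Hence
\[
\varphi_T(g)\le\beta_T+gx_b+\sup_{r\ge0}\{r|g|-\tau r^p\}\qquad\text{for }g\in G .
\]
Given $|x|\le1$, put $\rho=|x-x_b|\le2$ and $g=p\tau\rho^{p-1}\operatorname{sign}(x-x_b)$. Then $|g|\le1$, and the supremum is attained at $r=\rho$. Thus $f_b(x)\ge gx-\varphi_T(g)\ge-\beta_T+\tau\rho^p$, which is (\ref{growth}).
\end{proof}

Part (c) shows that no deterministic method can guarantee a higher order than that of Theorem~\ref{thm-quad}. Part (b), combined with the upper bounds, determines the complexity in the other two cases.

\begin{theorem}\label{thm-compl}
There is an absolute constant $L_0$ such that, for all $n\ge1$ and $L\ge L_0$, each of the following tasks requires
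\[
\Theta\big(\min\{\sqrt{nL},\,L/\ln L\}\big)
\]
calls, with absolute constants:
\begin{enumerate}
\item[(a)] to find $\xi_\star$ with error below $e^{-L}$ for every $f\in\F_n$;
\item[(b)] to find $\xi_\star$ exactly for every $f\in\F_n$ with growth of order $1$ and characteristic $e^{-L}$.
\end{enumerate}
The lower bound holds for randomized methods which succeed with probability $2/3$. The upper bound is attained by Algorithm~\ref{algo}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm-lower}(b), a method with $N$ calls for either task must have $\Lambda_n(8N)<e^{-L}$. This means
\[
L<\ln6+8N\ln(14400N)+64\ln4\cdot N^2/n .
\]
For large $L$ one of the last two terms exceeds $L/3$, which gives the lower bound.

Algorithm~\ref{algo} reaches $\Delta_k<e^{-L}$ in $O(L/\ln L)$ iterations by Theorem~\ref{thm-conv}, and in $O(n\ln(2n)+\sqrt{nL})$ iterations by Theorem~\ref{thm-super}. The second bound is needed only when $\sqrt{nL}\le L/\ln L$. In that case $\sqrt n\le\sqrt L/\ln L$ and $2n\le L$, so $n\ln(2n)\le\sqrt{nL}$. Task (b) takes one more iteration, by Theorem~\ref{thm-fin}. Each iteration makes at most two calls.
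\end{proof}

\section*{Conclusion}

Projection onto the epigraph of the conjugate function gives more information than the basic algorithm uses. For $k\le n$ little can be gained: by Theorems~\ref{thm-conv} and~\ref{thm-lower}(a), the worst-case error of the basic algorithm on $\F_n$ is within a factor $C^k$ of that of the best deterministic method. Once $k$ is well beyond $n\ln(2n)$, centering improves the exponent of the error from the order $k\ln k$ to the order $k^2/n$, and this order is the best possible. Quadratic and finite convergence are retained under weaker assumptions, and the algorithm does not need to know which case it faces.

We have not tried to optimize the constants, and we have not estimated the arithmetic cost. A center of $Q_k$ requires no access to $f$ and can be sought by random sampling \cite{bv}, but this is substantial additional work. It remains to be studied how accurately the projections must be computed, and whether a cheaper choice of $c_k$ preserves the optimal dependence on the dimension.

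\end{document}
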